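\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\EE{\mathbb{E}}
\newcommand\DD{\mathcal{D}}
\newcommand\BB{\mathcal{B}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\Uad{U_{\mathrm{ad}}}
\renewcommand\d{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Minimal time and thermal gradient for laser melting]{Minimal treatment time and thermal gradient for laser melting of a thin layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In powder bed fusion, a moving laser must bring every point of a cross section to the melting temperature, quickly and with small thermal gradients. We determine the sharp asymptotics of both global optima for the linear heat equation with a fixed Robin coefficient, without latent heat or an upper temperature bound. The layer thickness $\eps$ tends to zero, the beam radius is proportional to $\eps$, and the constant power $P$ satisfies $\eps/\log(1/\eps)\ll P\lesssim\eps$. The least energy that melts the part is then smaller, by a factor of order $\log(1/\eps)$, than the heat content of the part at the melting temperature. The minimal time and the minimal squared $L^2$-norm of the gradient are governed by one universal constant $\Lambda\in\left]1/6,1/e\right]$, and one family of self-similar paths asymptotically attains both. Every asymptotically fastest path preheats the material equally on all intermediate scales, in an averaged sense. Zigzag hatching of a square at constant speed is slower by at least a logarithmic factor. The lower bounds come from a weak-type inequality for heat potentials of arbitrary space-time measures.
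\end{abstract}
\maketitle

\section{\textbf{Introduction}}

In powder bed fusion, a laser spot travels over a thin layer of powder and has to melt a prescribed cross section. Its path determines the duration of the process and the thermal gradients, which cause stresses and cracks. The basic questions are how small these two quantities can be made, and what kind of path makes them small.

We study these questions for the heat conduction model used by Hmede, Paquet and Wachsmuth \cite{HPW}, see also \cite{ANP}. The layer is $\Omega=\Gamma_1\times\left]-\eps,0\right[$ with $\Gamma_1\subset\R^2$, and its points are written $(x,\zeta)$. The part to be built is $\Gamma_S\times[-\eps,0]$. A laser of power $P$ and radius $R$ follows a path $\gamma\in H^1(0,\tau;\R^2)$ with values in $\Gamma_S$, and is switched off at the treatment time $\tau\le T$. We normalize heat capacity, conductivity and absorption to one, and take the initial and the platform temperature to be zero. The temperature $y$ solves
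\begin{equation}\label{eq:state}
\begin{cases}
\partial_ty-\Delta y=0&\text{in }\Omega\times\left]0,T\right[,\\
\partial_ny+hy=g&\text{on the upper face},\\
\partial_ny+hy=0&\text{on the rest of }\partial\Omega,\\
y(\cdot,0)=0,
\end{cases}
\qquad
g=\frac{2P}{\pi R^2}\,e^{-2|x-\gamma(t)|^2/R^2}\one_{\{t<\tau\}}.
\end{equation}
In \cite{HPW}, melting is encouraged by two quadratic tracking terms, the first of which prescribes a preheating phase. We impose melting as a constraint, as in \cite{BAT2}, and prescribe no preheating. Given the melting temperature $\theta>0$, let $\Uad$ be the set of pairs $(\gamma,\tau)$ as above such that
\begin{equation}\label{eq:melt}
\max_{0\le t\le T}y(x,\zeta,t)\ge\theta\qquad\text{for all }(x,\zeta)\in\Gamma_S\times[-\eps,0].
\end{equation}
The remaining terms of the cost functional of \cite{HPW} are, up to weights,
\[
\tau,\qquad E(\gamma,\tau):=\int_0^T\!\!\int_\Omega|\nabla y|^2,\qquad|\gamma|_{H^1}^2:=\int_0^\tau|\dot\gamma|^2\d t .
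\]

For the tracking problem, \cite{ANP,HPW} provide existence and first-order conditions, and \cite{HPW} proves no-gap second-order conditions and $H^2$-regularity of locally optimal paths. Paths and beam parameters have been optimized numerically in \cite{BAT1,BAT2,Dap,FSL}. Fractal paths have been tested experimentally as a remedy against cracking \cite{Cat}. We know of no published result that gives the size of the global optimum of $\tau$ or $E$ under \eqref{eq:melt}.

The aim of this paper is to find both optima for thin layers. Let $\eps\to0$ with $h$ fixed, $R$ proportional to $\eps$, and $\eps/\log(1/\eps)\ll P\lesssim\eps$. For every connected Lipschitz cross section, we prove
\begin{equation}\label{eq:main}
\inf_{\Uad}\tau\sim\frac{2\,\theta\,\eps|\Gamma_S|}{\Lambda\,P\log(1/\eps)},
\qquad
\inf_{\Uad}E\sim\frac{2\,\theta^2\,\eps|\Gamma_S|}{\Lambda\log(1/\eps)} .
\end{equation}
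Here $\Lambda\in\left]1/6,1/e\right]$ is the universal constant defined in \eqref{eq:Lambda}. One family of self-similar paths attains both values, so the two objectives do not conflict at leading order. We also find the optimal time under a bound $|\gamma|_{H^1}\le\eps^{-\beta}$ with $1/2<\beta\le1$. Further, we show that every asymptotically fastest path draws on all length scales between $\eps$ and $\sqrt\eps$ equally, on average over the part. Zigzag hatching of a square at constant speed loses at least a factor of order $\log(1/\eps)$ in time.

Bringing the whole part to the temperature $\theta$ at once takes the energy $\theta\eps|\Gamma_S|$. By \eqref{eq:main}, a vanishing fraction of this suffices. The reason is that points may melt at different times, so heat can be used again. If the laser fills a square of side $r$ in a time comparable to $r^2$, the portions treated first preheat the others. A self-similar path collects such a contribution on every scale between the thickness $\eps$ and the distance, of order $\sqrt\eps$, over which heat is lost through the faces. Note that this concerns the linear model with weak thermal contact, $h\eps\to0$. Latent heat and upper temperature bounds are not considered.

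The underlying logarithmic divergence of heat potentials on sets of critical parabolic dimension is known from the study of polar sets, see Kaufman and Wu \cite{KW} and Taylor and Watson \cite{TW}. For a fractional heat kernel, capacities of Cantor sets are estimated up to constants in \cite{Her}. Our contribution is the sharp constant, taken over all sources and all orders of melting, and its realization by a single laser. We use the standard principle that a bounded martingale is almost constant on most scales, in the spirit of \cite{HS}. The second moment estimate in Lemma~\ref{lem:gen} is modelled on the energy method for projections \cite{Mat}.

Section~\ref{sec:prelim} states the assumptions and reduces \eqref{eq:state} to an explicit kernel. Section~\ref{sec:general} proves two general inequalities for heat potentials. They yield the lower bounds in section~\ref{sec:lower}. The paths are constructed in section~\ref{sec:upper}, and the main theorems follow in section~\ref{sec:main}. The appendix contains the bounds on $\Lambda$ and two open problems.

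\section{\textbf{Problem setting and preliminaries}}\label{sec:prelim}

\subsection{\textbf{Standing assumptions}}\label{sub:asm}
We assume the following throughout.
\begin{itemize}
\item $\Gamma_1\subset\R^2$ is a bounded Lipschitz domain, and $\Gamma_S\subset\Gamma_1$ is the closure of a connected Lipschitz domain. These sets and $h,\theta,T>0$ do not depend on $\eps$.
\item $R=R_0\eps$ with a fixed $R_0>0$. We set $\sigma:=R^2/8$.
\item $P=\eps p$, where $p=p(\eps)$ is bounded and $p\log(1/\eps)\to\infty$. For instance, $p$ may be any positive constant.
\end{itemize}
We always take $\eps$ small. Constants $C,c>0$ may depend on the fixed data and on parameters fixed in a proof, but not on $\eps$ or on the control. We write $|A|$ for the area of a set and $|\mu|$ for the mass of a measure.

Let $G(z,t):=(4\pi t)^{-1}e^{-|z|^2/4t}$ for $z\in\R^2$, $t>0$, and $G(z,t):=0$ for $t\le0$. For $z\ne0$ we have
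\begin{equation}\label{eq:G1}
G(z,t)\le\min\Big\{\frac1{\pi e|z|^2},\ \frac1{4\pi|t|},\ \frac{C|t|}{|z|^4}\Big\},
\end{equation}
\begin{equation}\label{eq:G2}
|G(z',t')-G(z,t)|\le C\Big(\frac{|z'-z|}{|z|^3}+\frac{|t'-t|}{|z|^4}\Big)\qquad\text{if }|z'-z|\le|z|/2 .
\end{equation}
The truncated kernels are $G_{r,r'}(z,t):=G(z,t)\one_{\{r\le|z|<r'\}}$.

\subsection{\textbf{Results concerning the state}}
Let $k(\zeta,t)\ge0$ be the heat kernel of $\left]-\eps,0\right[$ with Robin coefficient $h$ and pole at $\zeta=0$. The first eigenvalue $\ell^{-2}$ and the first eigenfunction $\psi$ are given by
\[
\tan\frac{\eps}{2\ell}=h\ell,\qquad\psi(\zeta)=\frac{\cos((\zeta+\eps/2)/\ell)}{\cos(\eps/2\ell)} .
\]
Thus $\ell^2\sim\eps/(2h)$, $\psi(0)=1$ and $1\le\psi\le1+C\eps$. We set
\[
L:=\log(\ell/\eps)=\tfrac12\log(1/\eps)+O(1),\qquad H:=G_{\eps,\ell}.
\]

\begin{lemma}\label{lem:k}
Uniformly in $\zeta\in[-\eps,0]$ and $t>0$,
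\begin{equation}\label{eq:k}
\eps k(\zeta,t)=(1+O(\eps))\,e^{-t/\ell^2}+O\big(\eps t^{-1/2}e^{-t/\eps^2}\big).
\end{equation}
Moreover, $\eps k(-\eps,t)\le C\min\{1,t/\eps^2\}$ and $\int_0^\infty k(\zeta,t)\d t\le1/h$.
\end{lemma}
\begin{proof}
The Robin eigenvalues dominate the Neumann eigenvalues $(j\pi/\eps)^2$, and the normalized eigenfunctions are sinusoids of size $O(\eps^{-1/2})$. The eigenfunction expansion gives \eqref{eq:k}. Next, $k$ is at most the Neumann kernel, which equals $(\pi t)^{-1/2}\sum_{j\in\Z}e^{-(2j+1)^2\eps^2/4t}$ at $\zeta=-\eps$. Finally, $\int_0^\infty k\d t$ is the stationary solution with unit flux, namely $(1+h(\zeta+\eps))/(h(2+h\eps))$.
\end{proof}

Let $Y$ be the solution of \eqref{eq:state} on the infinite slab $\Pi:=\R^2\times\left]-\eps,0\right[$, for all $t>0$. It is the convolution in $(x,t)$ of $g$ with $Gk$. Since $g=P\,G(x-\gamma(t),\sigma)$ for $t<\tau$,
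\begin{equation}\label{eq:Y}
Y(x,\zeta,t)=p\int_0^{\min\{t,\tau\}}G(x-\gamma(s),t-s+\sigma)\,\eps k(\zeta,t-s)\d s .
\end{equation}
Lemma~\ref{lem:k} yields
\begin{equation}\label{eq:Ybounds}
0\le Y\le CL,\qquad\int_{\R^2}Y(x,\zeta,t)\d x\le P/h\le C\eps .
\end{equation}
We abbreviate $\DD:=\eps^{-1}\int_0^\infty\int_\Pi|\nabla Y|^2$.

\begin{lemma}\label{lem:slab}
We have $|y-Y|\le\eps$ in $\Omega\times\left]0,T\right[$ and $|E-\eps\DD|\le C\eps^2L$.
\end{lemma}
\begin{proof}
Let $d(x):=\operatorname{dist}(x,\Gamma_S)$ and fix $d_0>0$. For $|z|\ge d_0$ we have $G+|\nabla G|\le Ce^{-|z|^2/8t}$. As $|z|^2/8t+t/2\ell^2\ge|z|/2\ell$, we get from \eqref{eq:k} and \eqref{eq:Y}
\begin{equation}\label{eq:far}
g+Y+|\nabla_xY|\le Ce^{-d(x)/2\ell}\qquad\text{if }d(x)\ge d_0 .
\end{equation}
Hence $y-Y$ solves the heat equation with zero initial data and with Robin data that vanish on the two faces and are $O(e^{-c/\ell})$ on the lateral boundary. By the maximum principle and the energy estimate, $\|y-Y\|_{L^\infty}$ and $\|\nabla(y-Y)\|_{L^2}$ are $O(e^{-c/\ell})$.

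Let $\chi(x)$ be a smooth function that vanishes near $\Gamma_S$ and equals $1$ outside $\Gamma_1$. Testing the equation for $Y$ with $\chi^2Y$ and using \eqref{eq:far}, we obtain $\int_0^T\int_{\Pi\setminus\Omega}|\nabla Y|^2=O(e^{-c/\ell})$. Finally, \eqref{eq:Ybounds} gives $\eps\DD\le\iint gY\le C$ and $\int_T^\infty\int_\Pi|\nabla Y|^2\le\frac12\int_\Pi Y(T)^2\le C\eps^2L$.
\end{proof}

The function $y-Y$ is smooth away from the lateral boundary, so $y$ is continuous on $\Gamma_S\times[-\eps,0]\times[0,T]$. By \eqref{eq:far}, nothing melts outside a given neighbourhood of $\Gamma_S$ once $\eps$ is small.

The kernels that we shall meet differ from $H$ by at most a multiple of
\[
\omega(z):=\frac{\eps}{(\eps+|z|)^3}+\frac{\ell}{(\ell+|z|)^3},\qquad\int_{\R^2}\omega=2\pi .
\]

\begin{lemma}\label{lem:comp}
Let $|z'-z|\le2\eps$, $t\ge0$, $0\le u\le2\sigma$ and $t+u\ge\min\{\sigma,\eps^2\}$. Then
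\begin{equation}\label{eq:comp1}
\big|G(z',t+u)e^{-t/\ell^2}-H(z,t)\big|+G(z',t+u)e^{-t/\eps^2}+\eps H(z,t)\le C\omega(z).
\end{equation}
Moreover, for all $z$, all $t>0$ and $u\in\{0,\sigma\}$,
\begin{equation}\label{eq:comp2}
\big|G(z,t+u)\,\eps k(-\eps,t)-H(z,t)\big|\le C\omega(z).
\end{equation}
\end{lemma}
\begin{proof}
For $|z|\le10\eps$, every term on the left of \eqref{eq:comp1} is at most $C\eps^{-2}$. Let $|z|>10\eps$. By \eqref{eq:G1}, the second and third terms are at most $C\eps|z|^{-3}$, and the first is at most $C\ell^2|z|^{-4}$ if $|z|\ge\ell$. If $|z|<\ell$, we use $|G(z',t+u)-G(z,t)|\le C\eps|z|^{-3}$ and $G(z',t+u)(1-e^{-t/\ell^2})\le\ell^{-2}$.

For $t\ge\eps^2$, \eqref{eq:comp2} follows from \eqref{eq:k} and \eqref{eq:comp1}. For $t<\eps^2$, both of its terms are at most $C\min\{\eps^{-2},\eps^2|z|^{-4}\}$, by Lemma~\ref{lem:k} and \eqref{eq:G1}.
\end{proof}

\section{\textbf{General inequalities for heat potentials}}\label{sec:general}

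In this section the constants $C$ are absolute. Suppose that each site $i$ of an $m\times m$ grid receives one unit of heat, at a time $t_i$ of our choice. The largest possible mean temperature of the sites, each taken just before its own pulse, is
\[
F(m):=\sup_{(t_i)}\ \frac1{m^2}\sum_{\substack{i,i'\in\{0,\dots,m-1\}^2\\ i\ne i'}}G(i-i',t_i-t_{i'}).
\]
We define
\begin{equation}\label{eq:Lambda}
\Lambda:=\lim_{m\to\infty}\frac{F(m)}{\log m}.
\end{equation}
The limit exists by Proposition~\ref{prop:L2}, and $1/6<\Lambda\le1/e$ by Lemma~\ref{lem:bounds}.

A \emph{schedule} is a real-valued Borel function $t_*$ on a Borel set $A\subset\R^2$. Its \emph{graph measure} is the image of the Lebesgue measure on $A$ under $x\mapsto(x,t_*(x))$.

\subsection{\textbf{Random parabolic grids}}
Let $m\ge20$ be an integer, $D\ge m$ and $n:=\lfloor\log D/\log m\rfloor$. For $0\le j\le n$, we partition $\R^2\times\R$ into the standard grid of translates of $\left[0,m^j\right[^2\times\left[0,m^{2j}\right[$. We shift all these partitions by one random vector, uniformly distributed in $\left[0,m^n\right[^2\times\left[0,m^{2n}\right[$. The resulting sets are the \emph{boxes} of level $j$, and their projections on $\R^2$ are the \emph{squares} of level $j$.

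Let $X=(x,t)$ and $X'=(x',t')$ lie in the boxes $q$ and $q'$ of level $j<n$. If $q$ and $q'$ belong to the same box of level $j+1$, we set
\[
K_j(X,X'):=\inf_{Z\in q,\,Z'\in q'}G_{m^j,m^{j+1}}(Z-Z').
\]
Otherwise $K_j(X,X'):=0$. The remainder
\[
\rho(X,X'):=G_{1,D}(X-X')-\sum_{j<n}K_j(X,X')
\]
is non-negative.

\begin{lemma}\label{lem:grid}
We have $\EE\rho(X,X')\le\bar\rho(x-x')$ with $\int_{\R^2}\bar\rho\le C(n+\log m)$.
\end{lemma}
\begin{proof}
Let $z=x-x'$ satisfy $r\le|z|<mr$, where $r=m^j$ and $j<n$. We claim that
\[
\EE\rho(X,X')\le C\big(r|z|^{-3}+(mr|z|)^{-1}\big).
\]
For $|z|\le10r$ or $|z|\ge mr/2$, this follows from \eqref{eq:G1}. In the remaining case, moving $X$ and $X'$ within their boxes keeps $z$ in the annulus and changes $G$ by at most $Cr|z|^{-3}$, by \eqref{eq:G2}. The probability that $X$ and $X'$ lie in different boxes of level $j+1$ is at most $2|z|/(mr)+|t-t'|/(mr)^2$. Multiplying it by $G$ and using \eqref{eq:G1} proves the claim.

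Each of these $n$ annuli contributes at most $C$ to $\int\bar\rho$. On $m^n\le|z|<D$ we take $\bar\rho=|z|^{-2}$, and elsewhere $\bar\rho=0$.
\end{proof}

\subsection{\textbf{An energy inequality}}

\begin{proposition}\label{prop:L2}
The limit \eqref{eq:Lambda} exists. For every $\eta>0$ there is $D_0$ such that
\[
\iint w(x)w(x')\,G_{r,r'}\big(x-x',t_*(x)-t_*(x')\big)\d x\d x'\le(\Lambda+\eta)\log(r'/r)\,\|w\|_{L^2}^2
\]
for $r'/r\ge D_0$, all non-negative $w\in L^2(\R^2)$ and all schedules $t_*$ on $\R^2$.
\end{proposition}
\begin{proof}
For the moment, let $\Lambda$ denote the lower limit in \eqref{eq:Lambda}, which is finite by \eqref{eq:G1}. By parabolic scaling, we may take $r=1$ and $r'=D$. By Lemma~\ref{lem:grid} and Young's inequality, there is a grid for which $\rho$ contributes at most $C(n+\log m)\|w\|^2$ to the integral. Let $w^{(j)}$ be obtained by averaging $w$ over the squares of level $j$.

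Consider a square $S$ of level $j+1$. Index its subsquares $S_i$ by $i\in\{0,\dots,m-1\}^2$, and let $w_i$ be the mean of $w$ on $S_i$. Let $t_i$ be independent random variables, where $t_i$ has the law of $m^{-2j}t_*$ under the probability measure proportional to $w\d x$ on $S_i$. If $w_i=0$, set $t_i=0$. Put $a_{ii'}:=\EE G(i-i',t_i-t_{i'})$ for $i\ne i'$, and $a_{ii}:=0$. By the definition of $K_j$, its contribution on $S\times S$ is at most $m^{2j}\sum w_iw_{i'}a_{ii'}$.

We have $\sum a_{ii'}\le m^2F(m)$. Since $a_{ii'}\le|i-i'|^{-2}$, the matrix $(a_{ii'})$ has norm at most $C\log m$. Replacing the $w_i$ by their mean, we therefore bound the contribution by
\[
F(m)\|w\|_{L^2(S)}^2+C\log m\,\|w^{(j)}-w^{(j+1)}\|_{L^2(S)}\|w\|_{L^2(S)} .
\]
The differences $w^{(j)}-w^{(j+1)}$ are orthogonal, so the sum of their norms is at most $\sqrt n\|w\|$. Summing over $S$ and $j$, we bound the whole integral by
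\[
\big(nF(m)+Cn+C\sqrt n\log m\big)\|w\|^2 .
\]
Choose $m$ with $F(m)+C\le(\Lambda+\eta/2)\log m$, and then $D_0$ large. This proves the inequality.

Now apply it with $r=1$, $r'=2m$, $w=\one_{[0,m]^2}$ and $t_*$ constant on unit cells. By \eqref{eq:G1} and \eqref{eq:G2}, we obtain $F(m)\le(\Lambda+\eta)\log(2m)+C$ for all large $m$. Hence the limit exists.
\end{proof}

\subsection{\textbf{A weak-type inequality}}
In the definition of $\Lambda$, heat is supplied exactly where and when the temperature is measured. The next result says that no other source does better. It also says that, up to a small error, the roles of the source and the schedule can be exchanged. We need this second fact for the thermal gradient.

\begin{proposition}\label{prop:weak}
For every $\eta\in\left]0,1\right[$ there is $D_0$ with the following property. Let $D=r'/r\ge D_0$ and $\theta>0$. Let $\mu$ be a finite positive measure on $\R^2\times\R$, and let $\nu$ be a finite graph measure. Then
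\begin{multline*}
\int\min\{G_{r,r'}*\mu,\theta\}\d\nu\\
\le\min\Big\{\Lambda|\mu|\log D,\ \int G_{r,r'}*\nu\d\mu\Big\}+\eta\big(\theta|\nu|+|\mu|\log D\big).
\end{multline*}
\end{proposition}
\begin{proof}
By scaling we take $r=1$. We may assume that $\mu$ and $\nu$ are non-zero. Multiplying $\mu$ and $\theta$ by the same factor, we arrange that $|\mu|=|\nu|$. Let $m$ be so large that Proposition~\ref{prop:L2} holds with $\eta/2$ for the ratio $m$. By Lemma~\ref{lem:grid}, we can fix a grid with
\[
\iint\rho(X,X')\d\nu(X)\d\mu(X')\le C(n+\log m)|\mu| .
\]

\underline{First step}: we discard the boxes where $\mu$ is concentrated. Call a box $Q$ of level $1,\dots,n$ \emph{heavy} if $\eta\mu(Q)>\nu(Q)$. Call it \emph{light} if it is not heavy and $\nu(Q)>0$. The maximal heavy boxes are disjoint, so their union has $\nu$-measure at most $\eta|\nu|$. For a box $Q$ of level $j+1$, write
\[
I_Q(\nu,\mu):=\iint_{Q\times Q}K_j(X,X')\d\nu(X)\d\mu(X').
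\]
Then
\begin{equation}\label{eq:w1}
\int\min\{G_{1,D}*\mu,\theta\}\d\nu\le\eta\theta|\nu|+C(n+\log m)|\mu|+\sum_{Q\text{ light}}I_Q(\nu,\mu).
\end{equation}

\underline{Second step}: on light boxes we replace $\mu$ by a multiple of $\nu$. Let $\lambda:=\mu+\nu$, and let $\varphi_j$ equal $\mu(q)/\lambda(q)$ on each box $q$ of level $j$. These are conditional expectations of $\d\mu/\d\lambda\in[0,1]$. Their differences are orthogonal in $L^2(\lambda)$, whence
\begin{equation}\label{eq:w2}
\sum_{j<n}\int|\varphi_j-\varphi_{j+1}|\d\lambda\le\sqrt n\,|\lambda|=2\sqrt n\,|\mu| .
\end{equation}
Let $Q$ be light, of level $j+1$, and put $f_Q:=\mu(Q)/\nu(Q)\le1/\eta$. For each box $q\subset Q$ of level $j$,
\[
\mu(q)-f_Q\nu(q)=(1+f_Q)\int_q(\varphi_j-\varphi_{j+1})\d\lambda .
\]
The kernel $K_j$ is constant on products of boxes of level $j$. Its integral against $\nu$, in either variable, is at most $C\log m$, by \eqref{eq:G1} and because $\nu$ is a graph measure. So both $I_Q(\nu,\mu)$ and $I_Q(\mu,\nu)$ differ from $f_QI_Q(\nu,\nu)$ by at most $C\eta^{-1}\log m\int_Q|\varphi_j-\varphi_{j+1}|\d\lambda$. By \eqref{eq:w2}, the three sums
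\begin{equation}\label{eq:w3}
\sum_{Q\text{ light}}I_Q(\nu,\mu),\qquad\sum_{Q\text{ light}}f_QI_Q(\nu,\nu),\qquad\sum_{Q\text{ light}}I_Q(\mu,\nu)
\end{equation}
differ by at most $C\eta^{-1}\sqrt n\,|\mu|\log m$.

\underline{Third step}: the restriction of $\nu$ to $Q$ is again a graph measure. Proposition~\ref{prop:L2}, applied to an indicator function, gives $I_Q(\nu,\nu)\le(\Lambda+\eta/2)\nu(Q)\log m$. Hence the second sum in \eqref{eq:w3} is at most $(\Lambda+\eta/2)|\mu|\log D$. The third sum is at most $\int G_{1,D}*\nu\d\mu$. We insert these two bounds into \eqref{eq:w1}. The remaining error $C(n+\eta^{-1}\sqrt n\log m)|\mu|$ is at most $\frac\eta2|\mu|\log D$ if first $m$ and then $D_0$ are chosen large.
\end{proof}

\section{\textbf{Lower bounds for admissible controls}}\label{sec:lower}

Let $(\gamma,\tau)\in\Uad$. For $x\in\Gamma_S$, let $t_*(x)$ be the first time at which $y(x,-\eps,\cdot)$ reaches $\theta$. This schedule is lower semicontinuous. Let $\nu$ be its graph measure. Let $\mu$ be the image of $p\d t$ on $[0,\tau]$ under $t\mapsto(\gamma(t),t)$, so that $|\mu|=p\tau$.

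\subsection{\textbf{The treatment time}}

\begin{proposition}\label{prop:time}
Uniformly on $\Uad$, we have $p\tau\ge(1-o(1))\,\theta|\Gamma_S|/(\Lambda L)$. If $|\gamma|_{H^1}\le\eps^{-\beta}$ for a fixed $\beta\in\left]1/2,1\right[$, then $L$ may be replaced by $(2\beta-1)L$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:slab}, \eqref{eq:Y} and \eqref{eq:comp2},
\[
\theta-\eps\le Y(x,-\eps,t_*(x))\le H*\mu(x,t_*(x))+C\int\omega(x-x')\d\mu(x',t').
\]
Hence, for every Borel set $A\subset\Gamma_S$,
\begin{equation}\label{eq:low}
\int_A\min\{H*\mu(x,t_*(x)),\theta\}\d x\ge(\theta-\eps)|A|-C|\mu| .
\end{equation}
For $A=\Gamma_S$, Proposition~\ref{prop:weak} gives $(\theta-\eps-\eta\theta)|\Gamma_S|\le((\Lambda+\eta)L+C)|\mu|$. Since $\eta$ is arbitrary, the first claim follows.

Under the additional assumption, the length of $\gamma$ is at most $\sqrt T\eps^{-\beta}$. Let $r=\eps^{\beta'}$ with $\beta<\beta'<1$, and let $A$ consist of the points of $\Gamma_S$ at distance at least $r$ from the path. Then $|A|\to|\Gamma_S|$, and $H*\mu=G_{r,\ell}*\mu$ over $A$. So the same argument applies with $\log(\ell/r)\sim(2\beta'-1)L$ in place of $L$. Finally, let $\beta'\to\beta$.
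\end{proof}

\subsection{\textbf{The thermal gradient}}
A control with a small gradient may use a lot of energy, for instance by spreading it thinly. We therefore begin by removing the heat that is supplied at low temperature.

\begin{proposition}\label{prop:grad}
Uniformly on $\Uad$, we have $\DD\ge(1-o(1))\,\theta^2|\Gamma_S|/(\Lambda L)$.
\end{proposition}
\begin{proof}
We may assume $\DD\le\theta^2|\Gamma_S|/(\Lambda L)$. Fix $\delta\in\left]0,\theta/5\right[$ and set $w:=(Y-\delta)_+$.

\underline{First step}: little heat is supplied where $Y>3\delta$. By \eqref{eq:Ybounds}, for fixed $(\zeta,t)$ the set $\{w>0\}\subset\R^2$ has area at most $C\eps$. The Sobolev inequality $\|w\|_{L^2(\R^2)}\le C\|\nabla_xw\|_{L^1(\R^2)}$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:poinc}
\int_0^\infty\!\!\int_\Pi w^2\le C\eps^2\DD .
\end{equation}
On either face, $w^2\le C\int_{-\eps}^0(\eps^{-1}w^2+\eps|\partial_\zeta w|^2)\d\zeta$. Therefore $\int_0^\infty\int_{\partial\Pi}w^2\le C\eps\DD$. We test the equation for $Y$ with $(Y-2\delta)_+$, which vanishes for $t=0$ and for large $t$. Since $Y(Y-2\delta)_+\le w^2$, we get
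\[
\iint g\,(Y-2\delta)_+\le\eps\DD+h\int_0^\infty\!\!\int_{\partial\Pi}w^2\le C\eps\DD .
\]
Let $g':=g\one_{\{Y(x,0,t)>3\delta\}}$ and $\mu':=\eps^{-1}g'\d x\d t$. Then $|\mu'|\le C/L$.

\underline{Second step}: this heat almost melts the part. Let $Y'$ be the solution on $\Pi$ with flux $g'$. Then $0\le Y-Y'\le Y$, so the flux $g-g'$ of $Y-Y'$ vanishes wherever $Y-Y'>3\delta$. Testing with $(Y-Y'-3\delta)_+$ shows that $Y'\ge Y-3\delta$. As in \eqref{eq:low}, now using \eqref{eq:comp2} with $u=0$, we obtain
\[
\int\min\{H*\mu',\theta\}\d\nu\ge(\theta-4\delta)|\Gamma_S|-C|\mu'| .
\]
Since $|\mu'|L$ is bounded, Proposition~\ref{prop:weak} implies
\begin{equation}\label{eq:both}
\min\Big\{\int H*\mu'\d\nu,\ \int H*\nu\d\mu'\Big\}\ge(\theta-4\delta)|\Gamma_S|-o(1).
\end{equation}

\underline{Third step}: we pair the temperature with the potential of $\nu$. For $X'=(x',t')$, let
\[
\phi_{X'}(x,t):=G(x-x',t-t'+\sigma)\,e^{-(t-t')/\ell^2}\one_{\{t>t'\}} .
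\]
Set $u:=\int\phi_{X'}\d\mu(X')$ and $v:=\int\phi_{X'}\d\nu(X')$. By \eqref{eq:Y}, $u=\eps^{-1}\int_{-\eps}^0Y\psi\d\zeta$. In particular, $\iint|\nabla u|^2\le(1+C\eps)\DD$.

Consider the form $\BB(u,v):=\iint(\nabla u\cdot\nabla v+\ell^{-2}uv)\d x\d t$. For $X=(x,t)$ and times $s>\max\{t,t'\}$, the semigroup property gives
\begin{equation}\label{eq:prod}
\int_{\R^2}(\phi_X\phi_{X'})(\cdot,s)=G(x-x',2s-t-t'+2\sigma)\,e^{-(2s-t-t')/\ell^2}.
\end{equation}
The spatial integral in $\BB(\phi_X,\phi_{X'})$ is $-\frac12$ times the derivative of \eqref{eq:prod} in $s$. Hence
\[
\BB(\phi_X,\phi_{X'})=\tfrac12\,G(x-x',|t-t'|+2\sigma)\,e^{-|t-t'|/\ell^2}.
\]
By \eqref{eq:comp1} and Proposition~\ref{prop:L2},
\begin{equation}\label{eq:vv}
\BB(v,v)\le\int H*\nu\d\nu+C\le(\Lambda+o(1))L|\Gamma_S| .
\end{equation}
Next, the semigroup property, $g\ge g'$, \eqref{eq:comp1} and \eqref{eq:both} give
\begin{equation}\label{eq:uv}
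\begin{aligned}
\BB(u,v)&\ge\frac12\iint G(x-x',|t-t'|+\sigma)\,e^{-|t-t'|/\ell^2}\d\nu(X)\d\mu'(X')\\
&\ge(\theta-4\delta)|\Gamma_S|-o(1).
\end{aligned}
\end{equation}

\underline{Fourth step}: we remove the zero-order term of $\BB(u,v)$. We have $\iint v=\ell^2|\Gamma_S|$. By \eqref{eq:prod},
\[
\iint\phi_X\phi_{X'}\le\frac12\int_0^\infty G(x-x',s+2\sigma)e^{-s/\ell^2}\d s,
\]
so that $\iint v^2\le\ell^2|\Gamma_S|$. Further, $u\le(1+C\eps)(\delta+\bar w)$, where $\bar w$ is the mean of $w$ in $\zeta$. By \eqref{eq:poinc}, $\iint\bar w^2\le C\eps\DD\le C\ell^2/L$. It follows that $\ell^{-2}\iint uv\le\delta|\Gamma_S|+o(1)$. Together with \eqref{eq:vv} and \eqref{eq:uv}, this yields
\[
(\theta-5\delta)|\Gamma_S|-o(1)\le\iint\nabla u\cdot\nabla v\le\big((\Lambda+o(1))L|\Gamma_S|\,\DD\big)^{1/2}.
\]
Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\section{\textbf{Construction of self-similar paths}}\label{sec:upper}

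Two obstacles separate the definition of $\Lambda$ from an admissible path. A single laser treats one site at a time, at a constant rate. Moreover, $\Lambda$ only describes a mean temperature, whereas every point has to melt.

\subsection{\textbf{A sequential pattern}}

\begin{lemma}\label{lem:gen}
For an integer $N$, let $n:=\lfloor\sqrt N\rfloor$, $m:=2^n$ and $M:=Nm$. The unit cells of $[0,M]^2$ can be numbered $Q_1,\dots,Q_{M^2}$ so that the following holds. Set $B_i:=Q_i\times[(i-1)/N^2,i/N^2]$,
\[
a_{ii'}:=\inf\{G(x-x',t-t'+u);\ (x,t)\in B_i,\ (x',t')\in B_{i'},\ |u|\le1\},
\]
and $A_i:=\sum_{i'}a_{ii'}$. Then $0\le A_i\le C\log M$, and $M^{-2}\sum_iA_i\ge(\Lambda-o(1))\log M$ as $N\to\infty$.
\end{lemma}
\begin{proof}
For any numbering, $a_{ii}=0$, and all row and column sums of $(a_{ii'})$ are at most $C\log M$ by \eqref{eq:G1}. We construct a random numbering. In the first two steps we consider one block of $m\times m$ cells, indexed by their positions $i\in\{0,\dots,m-1\}^2$.

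\underline{First step}: we perturb almost optimal times. Choose $(t_i)$ with
\[
\sum_{i\ne i'}G(i-i',t_i-t_{i'})\ge m^2(F(m)-1).
\]
Let $S_k(i)$ be the dyadic square of side $2^k$ containing the cell $i$. With independent variables $\xi$, $\xi_S$, uniform on $[0,1]$, set
\[
t_i':=t_i+\frac1n\sum_{k=0}^{n-1}4^k\xi_{S_k(i)},\qquad\hat t_i:=(t_i'+m^2\xi)\bmod m^2 .
\]
For $i\ne i'$, let $k(i,i')$ be the largest $k$ with $S_k(i)\ne S_k(i')$. Given $z=i-i'$, at most $2n^{-1/3}m^2$ pairs satisfy $2^{k(i,i')}\ge n^{1/3}|z|$. For the other pairs, passing from $t$ to $t'$ changes the time difference by at most $2n^{-1/3}|z|^2$. By \eqref{eq:G1} and \eqref{eq:G2}, the sum decreases by at most $Cn^{-1/3}m^2\log m$.

If $s=t_i'-t_{i'}'>0$, then $\hat t_i-\hat t_{i'}=s$ with probability at least $1-s/m^2$ with respect to $\xi$. As $sG(z,s)\le1$, the expected loss is at most $m^{-2}$ per pair. Thus
\begin{equation}\label{eq:block}
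\EE\sum_{i\ne i'}G(i-i',\hat t_i-\hat t_{i'})\ge(\Lambda-o(1))\,m^2\log m .
\end{equation}

\underline{Second step}: the new times are well spread. For $l=0,\dots,m^2-1$, let $Z_l$ be the number of cells with $\hat t_i\in\left[l,l+1\right[$. Each $\hat t_i$ is uniformly distributed, so $\EE Z_l=1$. If $i\ne i'$ fall into the same interval, then $t_i'-t_{i'}'\in\left]-1,1\right[+m^2\Z$. Let $k=k(i,i')$. Conditioning on all variables except $\xi_{S_k(i)}$, we see that this event has probability at most $2n4^{-k}$. Given $i$ and $k$, there are $3\cdot4^k$ such cells $i'$. Hence
\[
\sum_l\EE Z_l^2\le(1+6n^2)m^2 .
\]

\underline{Third step}: we interlace $N^2$ blocks. Divide $[0,M]^2$ into $N^2$ blocks and use independent copies of $\hat t$ on them. The total number $\bar Z_l$ of cells with time in $\left[l,l+1\right[$ has mean $N^2$, and $\sum_l\operatorname{Var}\bar Z_l\le7n^2m^2N^2$. By the Cauchy--Schwarz inequality,
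\[
\EE\sum_l(\bar Z_l-N^2)_+\le3nNm^2=o(M^2).
\]
The interval $[l,l+1]$ consists of $N^2$ slots of length $N^{-2}$. We give them to cells with time in $\left[l,l+1\right[$, as far as possible. The cells left over, $o(M^2)$ in expectation, receive the vacant slots. This defines the numbering.

Consider two cells of one block, neither of them left over, whose positions differ by $z$ with $|z|\ge10$. By \eqref{eq:G2}, their coefficient $a$ is at least the corresponding term of \eqref{eq:block} minus $C|z|^{-3}$. These errors and the pairs with $|z|<10$ cost $O(M^2)$ in total. The pairs involving a cell left over cost $o(M^2\log m)$ in expectation. Since $\log M\sim\log m$, some realization has the required property.
\end{proof}

\subsection{\textbf{Iteration of the pattern}}
We shall use the following fact. For $0<r<1$, every $r$-separated subset of $\Gamma_S$ lies on a curve in $\Gamma_S$ of length at most $C/r$. To see this, enlarge the subset to a maximal one, which has at most $Cr^{-2}$ points. The graph joining points at distance at most $3r$ is connected, because $\Gamma_S$ is. Now traverse a spanning tree twice, and recall that the intrinsic and the Euclidean distance on $\Gamma_S$ are comparable.

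\begin{proposition}\label{prop:upper}
Fix $\beta\in\left]1/2,1\right]$ and $\eta\in\left]0,1\right[$. For small $\eps$ there is $(\gamma,\tau)\in\Uad$ with
\[
p\tau\le\frac{(1+o(1))\,\theta|\Gamma_S|}{(1-\eta)(2\beta-1)\Lambda L},\qquad|\gamma|_{H^1}\le\eps^{-\beta-o(1)} .
\]
If $\beta=1$, it also satisfies $\DD\le(1+o(1))\,\theta^2|\Gamma_S|/((1-\eta)^2\Lambda L)$.
\end{proposition}
\begin{proof}
Let $r:=\eps^\beta$ and $L_r:=\log(\ell/r)\sim(2\beta-1)L$. Set
\[
N:=\Big\lfloor\sqrt{(1-\eta)\Lambda pL_r/\theta}\Big\rfloor,\qquad f:=\frac p{N^2}\sim\frac\theta{(1-\eta)\Lambda L_r}.
\]
By the assumption on $p$, we have $N\to\infty$ and $N\le C\sqrt L$. Take $M$ from Lemma~\ref{lem:gen}, put $r_j:=rM^j$, and let $J$ be the largest integer with $r_J\le\ell$. Since $\log M$ is comparable to $\sqrt N$,
\begin{equation}\label{eq:J}
(J-1)\log M\sim L_r,\qquad J\ge cL^{3/4},\qquad1/p\le CL/N^2=o(J).
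\end{equation}

\underline{First step}: the main phase. The \emph{tiles} are the squares of a grid of side $r_J$ that lie in $\Gamma_S$. They cover $\Gamma_S$ except for points within distance $2\ell$ of its boundary. Each tile receives a time slot of length $r_J^2/N^2$. Recursively, a square of side $r_{j+1}$ is divided into $M^2$ squares of side $r_j$, and its slot is shared equally among them in the order of Lemma~\ref{lem:gen}. We stop at squares of side $r$, called \emph{cells}.

During the first fraction $1-L^{-4}$ of the slot of a cell, the laser rests at its centre. We call this the \emph{resting interval} of the cell. In the remaining time it moves at constant speed along the segment to the centre of the next cell of the tile, if there is one. By the fact stated above, the tiles can be linked by curves in $\Gamma_S$ of total length at most $C/r_J\le C/r$. We run through these curves at constant speed, between the slots of the tiles, in the total time $L^{-4}$.

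\underline{Second step}: almost all points melt. Let $x$ lie in a tile, and let $t$ be in the slot of its cell. For $1\le j\le J-1$, let $i_j$ be the number of the square of side $r_j$ containing this cell, within its parent. Consider a sibling $i'$ of that square with $a_{i_ji'}>0$. Every time $s$ in its slot satisfies
\[
M^2\eps^2\le r_j^2\le t-s\le\ell^2/N^2 .
\]
So $\eps k(\zeta,t-s)\ge1-o(1)$ by \eqref{eq:k}. If $s$ is in a resting interval, then $G(x-\gamma(s),t-s+\sigma)\ge r_j^{-2}a_{i_ji'}$, because $\sigma\le r_j^2$. These times have measure $(1-L^{-4})r_j^2/N^2$, and the slots for different pairs $(j,i')$ do not overlap. By \eqref{eq:Y},
\[
Y(x,\zeta,t)\ge(1-o(1))\,f\sum_{j=1}^{J-1}A_{i_j}\qquad\text{for all }\zeta\in[-\eps,0].
\]
For $x$ uniformly distributed in the tile, the $i_j$ are independent and uniform. The sum has mean at least $(\Lambda-o(1))L_r$, and its terms lie in $[0,C\log M]$. By Hoeffding's inequality, it is at least $(1-\eta/2)\Lambda L_r$, except on a proportion at most $e^{-cJ}$ of the cells. On all other cells, $Y$ reaches $\theta+\eps$ at every depth.

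\underline{Third step}: the remaining points. Take a maximal $r$-separated subset of the union of the exceptional cells and the uncovered part of $\Gamma_S$. It has at most $Cr^{-2}(e^{-cJ}+\ell)$ points. We visit them along a curve of length at most $C/r$, at constant speed and with travel time $L^{-4}$. At each of them we stop for the time $t_0:=r^2e^{C_0/p}$. Note that $t_0\le\ell^2$ by \eqref{eq:J}.

For a suitable $C_1$, \eqref{eq:k} gives $G(z,s+\sigma)\,\eps k(\zeta,s)\ge c/s$ whenever $|z|\le r$ and $C_1r^2\le s\le\ell^2$. At the end of a stop we thus have
\[
Y\ge cp\,(C_0/p-\log C_1)\ge\theta+\eps
\]
within distance $r$ of the laser, at every depth, provided the constant $C_0$ is large. By \eqref{eq:J}, all stops together last at most $Ce^{C_0/p}(e^{-cJ}+\ell)\le L^{-4}$.

Altogether, $\tau\le|\Gamma_S|/N^2+3L^{-4}$. This is less than $T$ and gives the bound on $p\tau$. By Lemma~\ref{lem:slab}, $(\gamma,\tau)\in\Uad$.

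\underline{Fourth step}: the $H^1$-seminorm. The curves linking the tiles and the stops contribute at most $CL^4r^{-2}$ to $|\gamma|_{H^1}^2$. Each square of side $r_j$, $j\ge1$, is the smallest common ancestor of fewer than $M^2$ pairs of consecutive cells, and there are at most $|\Gamma_S|r_j^{-2}$ such squares. So the squared lengths of the moves inside the tiles add up to at most $CJM^2$. Each move takes the time $L^{-4}r^2/N^2$. Hence
\[
|\gamma|_{H^1}^2\le CJM^2N^2L^4r^{-2}=\eps^{-2\beta-o(1)} .
\]

\underline{Fifth step}: the gradient for $\beta=1$. The energy identity gives
\[
\DD\le\frac1\eps\iint gY=p^2\iint_{0<s<t<\tau}G(\gamma(t)-\gamma(s),t-s+2\sigma)\,\eps k(0,t-s)\d s\d t .
\]
By \eqref{eq:k}, the integrand is at most $\Psi(t-s)$, where
\[
\Psi(t):=C\,\frac{e^{-t/\ell^2}+\eps t^{-1/2}e^{-t/\eps^2}}{t+\eps^2},\qquad\int_0^\infty\Psi\le CL,\qquad\int_0^{\eps^2/N^2}\Psi\le\frac CN .
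\]
The times outside the resting intervals have measure $O(L^{-4})$, so the pairs containing such a time contribute $O(L^{-3})$. The pairs with $t-s<\eps^2/N^2$ contribute at most $Cp^2\tau/N=o(1/L)$.

For the other pairs, let $x$ and $x'$ be any points of the cells with centres $\gamma(t)$ and $\gamma(s)$. By \eqref{eq:k} and \eqref{eq:comp1}, the integrand is at most $H(x-x',t-s)+CN\omega(x-x')$. Define a schedule on the tiles which, on each cell, is affine in $x_1$ and maps the cell onto its resting interval. It carries $(1-L^{-4})f\d x$ to $p\d t$ on the resting intervals. By Proposition~\ref{prop:L2}, these pairs contribute at most
\[
f^2\big((\Lambda+o(1))L+CN\big)|\Gamma_S| .
\]
Since $N=o(L)$, the bound on $\DD$ follows.
\end{proof}

\section{\textbf{Optimal time and thermal gradient in additive manufacturing}}\label{sec:main}

All results of this section hold under the assumptions of section~\ref{sub:asm}, as $\eps\to0$.

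\begin{theorem}\label{thm:main}
The set $\Uad$ is non-empty for small $\eps$, and
\[
\tau_\eps:=\inf_{\Uad}\tau\sim\frac{2\,\theta\,\eps|\Gamma_S|}{\Lambda\,P\log(1/\eps)},\qquad
E_\eps:=\inf_{\Uad}E\sim\frac{2\,\theta^2\,\eps|\Gamma_S|}{\Lambda\log(1/\eps)} .
\]
There is a family of admissible controls that satisfies $\tau\sim\tau_\eps$, $E\sim E_\eps$ and $|\gamma|_{H^1}\le\eps^{-1-o(1)}$ simultaneously. Moreover, for every $\beta\in\left]1/2,1\right]$,
\begin{equation}\label{eq:budget}
\inf\{\tau;\ (\gamma,\tau)\in\Uad,\ |\gamma|_{H^1}\le\eps^{-\beta}\}\sim\frac{\tau_\eps}{2\beta-1}.
\end{equation}
\end{theorem}
\begin{proof}
Recall that $L\sim\frac12\log(1/\eps)$, and that $E=\eps\DD+o(\eps/L)$ by Lemma~\ref{lem:slab}. The lower bounds are Propositions~\ref{prop:time} and~\ref{prop:grad}. The family is obtained from Proposition~\ref{prop:upper} with $\beta=1$, by letting $\eta\to0$ sufficiently slowly. For the upper bound in \eqref{eq:budget}, apply that proposition with an exponent $\beta'\in\left]1/2,\beta\right[$, and then let $\beta'\to\beta$ and $\eta\to0$.
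\end{proof}

\begin{remark}
Consider the functional of \cite{HPW} with the tracking terms replaced by the constraint \eqref{eq:melt}, that is, $\frac12E+\frac{\lambda_\gamma}2|\gamma|_{H^1}^2+\beta_T\tau$. Suppose that $0\le\lambda_\gamma\le\eps^{3+\delta}$ for some fixed $\delta>0$. By Theorem~\ref{thm:main}, its infimum on $\Uad$ is asymptotic to $\frac12E_\eps+\beta_T\tau_\eps$, for any weights $\beta_T=\beta_T(\eps)\ge0$.
\end{remark}

Next, we show that preheating on all scales is necessary for optimality in time. Let $t_*(x)$ be the melting time of $(x,-\eps)$, as in section~\ref{sec:lower}. For $1/2\le a<b\le1$, let $Y^{a,b}(x)$ be the part of the integral \eqref{eq:Y} for $Y(x,-\eps,t_*(x))$ that comes from the times $s$ with
\[
\eps^b\le|x-\gamma(s)|<\eps^a\qquad\text{and}\qquad\eps^{2b}\le t_*(x)-s\le\eps^{2a}.
\]

\begin{theorem}\label{thm:scales}
For every family of admissible controls with $\tau\sim\tau_\eps$, and all $1/2\le a<b\le1$,
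\[
\frac1{|\Gamma_S|}\int_{\Gamma_S}\min\{Y^{a,b},\theta\}\d x\longrightarrow2(b-a)\,\theta .
\]
\end{theorem}
\begin{proof}
We use $\mu$ and $\nu$ from section~\ref{sec:lower}, and set
\[
V(a,b):=|\Gamma_S|^{-1}\int\min\{G_{\eps^b,\eps^a}*\mu,\theta\}\d\nu .
\]
For $t\notin[\eps^{2b},\eps^{2a}]$, \eqref{eq:G1} gives $G(z,t)\le C(\eps^{2b}|z|^{-4}+\eps^{-2a})$. This function has a bounded integral over $\eps^b\le|z|<\eps^a$. The same is true of $|z|^{-2}$ over the annulus between the radii $\ell$ and $\sqrt\eps$. Together with \eqref{eq:comp2}, this shows that the mean in the statement differs from $V(a,b)$ by at most $C|\mu|=o(1)$.

By Theorem~\ref{thm:main}, $\Lambda|\mu|\log(1/\eps)\to2\theta|\Gamma_S|$. So Proposition~\ref{prop:weak} gives $\limsup V(a,b)\le2(b-a)\theta$ for every pair $a\le b$. On the other hand, $\min\{\cdot,\theta\}$ is subadditive, and \eqref{eq:low} implies
\[
V(1/2,a)+V(a,b)+V(b,1)\ge\theta-o(1).
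\]
The three upper bounds add up to $\theta$. Hence each term converges to its upper bound.
\end{proof}

Finally, we compare with the usual strategy. Let $\Gamma_S=[0,1]^2$ and let $1/d$ be a positive integer. The \emph{zigzag} with spacing $d$ and speed $v$ runs through the tracks $[0,1]\times\{jd\}$, $j=0,\dots,1/d$, in alternating directions. It joins them along the sides of the square and keeps the speed $v$ throughout.

\begin{proposition}\label{prop:zigzag}
Every admissible zigzag satisfies $P\tau\ge c\,\eps$, and hence $\tau\ge c\,\tau_\eps\log(1/\eps)$. The constants do not depend on $d$ and $v$.
\end{proposition}
\begin{proof}
Let $x\in\Gamma_S$ with $1/4\le x_1\le3/4$ and $\operatorname{dist}(x_2,d\Z)\ge d/4$. Such points fill a quarter of the square. We show that $Y(x,-\eps,t)\le Cp/(vd)$ for all $t$. Since $\tau\ge1/(vd)$, the claim then follows from Lemma~\ref{lem:slab}.

The $j$th track and the link after it are covered during $[j\Delta,(j+1)\Delta]$, where $\Delta:=(1+d)/v$. Let $I_j$ be the integral of $G(x-\gamma(s),t+\sigma-s)$ over the times $s\le\tau$ in this interval. By Lemma~\ref{lem:k}, $Y(x,-\eps,t)\le Cp\sum_jI_j$. Put $i:=j-x_2/d$, so that $1/4\le|i|\le1/d$. Write $t_j:=t+\sigma-j\Delta=(q-i)\Delta$, where $q$ does not depend on $j$.

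The links are at distance at least $1/4$ from $x$. So \eqref{eq:G1} gives $I_j\le C/(vd|i|)$. This bounds by $C/(vd)$ the at most two terms with $0<t_j<2\Delta$, and also the sum over $|q|/2<|i|<2|q|$. If $t_j\le0$, then $I_j=0$. If $t_j\ge2\Delta$, then $t+\sigma-s\in[t_j/2,t_j]$, and integration along the path yields
\[
I_j\le Cv^{-1}t_j^{-1/2}\exp(-c\,d^2i^2/t_j).
\]
Here $t_j$ is comparable to $|q|\Delta$ if $|i|\le|q|/2$, and to $|i|\Delta$ if $|i|\ge2|q|$. In both ranges, comparison with an integral bounds the sum by $C/(vd)$.
\end{proof}

\section{\textbf{Appendix}}

\begin{lemma}\label{lem:bounds}
We have $1/6<\Lambda\le1/e$.
\end{lemma}
\begin{proof}
At most one of the pairs $(i,i')$ and $(i',i)$ contributes to $F(m)$. By \eqref{eq:G1},
\[
F(m)\le\frac12\sum_{z\in\Z^2,\ 0<|z|<2m}\frac1{\pi e|z|^2}=\frac{\log m}e+O(1).
\]

For the lower bound, write $x_1=\sum_{k\ge1}d_k2^{-k}$ in binary, and consider the schedule $t_*(x):=\frac12\sum_kd_k4^{-k}$ on $[0,1]^2$. Take the pairs $(x,x')$ whose first differing digits are $d_k=1$ and $d_k'=0$. They have measure $2^{-k-1}$ and satisfy
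\[
x_1-x_1'=2^{-k}(1+W),\qquad t_*(x)-t_*(x')=\tfrac124^{-k}(1+V),
\]
where $W:=\sum_{j\ge1}(d_{k+j}-d'_{k+j})2^{-j}$ and $V:=\sum_{j\ge1}(d_{k+j}-d'_{k+j})4^{-j}$. If $x_2'$ is allowed to range over $\R$, the integral of $G$ over these pairs is
\[
I:=\frac14\,\EE\Big[\Big(\frac\pi2(1+V)\Big)^{-1/2}\exp\Big(-\frac{(1+W)^2}{2(1+V)}\Big)\Big].
\]
The restriction $x_2'\in[0,1]$ costs $O(2^{-k})$, and the restriction $|x-x'|\ge2^{-n}$ costs $O(4^{k-n})$. Summing over $k\le n$, we see that the integral in Proposition~\ref{prop:L2} with $w=\one_{[0,1]^2}$, $r=2^{-n}$ and $r'=2$ is at least $nI-C$. Hence $\Lambda\ge I/\log2$.

The pair $(W,V)$ has the same law as $(-W,-V)$. Also, $|V|\le1/3$ and
\[
\EE(W-V)^2=\tfrac12\sum_{j\ge1}(2^{-j}-4^{-j})^2=\tfrac2{35}.
\]
Therefore $\EE\log(1+V)\le0$ and
\[
\EE\frac{(1+W)^2}{1+V}=1+\EE\frac{(W-V)^2}{1-V^2}\le\frac{149}{140}.
\]
Jensen's inequality gives $I\ge\frac14\sqrt{2/\pi}\,e^{-149/280}>0.117>\frac16\log2$.
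\end{proof}

We do not know the exact value of $\Lambda$. A second open problem is the critical regime in which $P$ is comparable to $\eps/\log(1/\eps)$. There the number $N$ in Proposition~\ref{prop:upper} stays bounded, and the interlacing of Lemma~\ref{lem:gen} is no longer available.

\end{document}
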